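# Non-elementary lower bounds for constant-preserving anti-unification of interactions with idempotent choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguetoum, Bannour, Le Gall and Mahe compose local views of a distributed system by anti-unification that preserves special constants, called gates. They propose adding idempotence of choice to their equations. We determine the cost of this extension. We give loop-free views with one gate and $n+O(1)$ actions whose unique gate-preserving least general generalization (lgg) has size at least a tower of $n$ twos, although the same views have an ordinary lgg of linear size. The height of the tower is optimal up to an additive constant. For a second family, with loops, every complete set of generalizations has non-elementarily many members, whatever trace-valid laws without action constants are added to the idempotent theory. Finally, we construct a finite theory, over another signature and with equations that mention the special constant, in which ordinary lggs of ground terms are unique and computable in polynomial time while the existence of a constant-preserving generalization is undecidable.

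## 1 Introduction

*Context.* Anti-unification, due to Plotkin [13] and Reynolds [15], extracts the structure shared by two terms. Nguetoum et al. [11] apply it to interactions, which are terms built from actions and the empty behavior $\varnothing$ with the operators $\mathsf{seq}$, $\mathsf{alt}$, $\mathsf{par}$ and $\mathsf{loop}$. Communications between two views are marked by gates. A generalization is *special constant-preserving* (sc-preserving) if its variables hide no gate, and any such generalization yields a global interaction.

Without equations, the algorithm of [11] returns the unique sc-preserving lgg whenever there is one. The approach is then extended modulo equations, and applied with a theory $E$ of associativity, commutativity and unit laws. Two further laws are proposed as future work: $\mathsf{alt}(x,x)\approx x$ and $\mathsf{seq}(\mathsf{loop}(x),\mathsf{loop}(x))\approx\mathsf{loop}(x)$.

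We show that the first of these already makes least general solutions too large to write down. Consider the following views, where $\mathfrak a$ is a gate and $u,v,w$ are internal actions:
$$\mathsf{alt}(w,\ \mathsf{seq}(u,\mathfrak a,u,u,u,u))\qquad\text{and}\qquad \mathsf{alt}(\varnothing,\ \mathsf{seq}(\mathfrak a,v)).$$
Modulo $E$ and idempotence they have exactly one sc-preserving lgg, up to equivalence. Every term representing it has at least $2^{65536}-1$ distinct subterms.

*Method.* Under idempotence, a choice between generalizations is again a generalization. Each additional action therefore lets us pass from a family of generalizations to the family of its subsets. This alone gives no lower bound, because one small term may be an instance of all of them.

We use the gate in two ways. First, it fixes the values of the variables, so that distinct members of the family have no common instance that generalizes the views. Second, preserving it forces a generalization to contain a branch that can absorb the whole family. A least general one must then contain every member.

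*Related work.* Anti-unification modulo associativity and commutativity is finitary [1]. Cerna and Kutsia [5] show that it is infinitary modulo idempotence alone, and we take from them the idea of combining solutions with the idempotent symbol. Theories with several distinct units can be nullary [4,6]; see [7] for a survey. In interactions, $\mathsf{seq}$ and $\mathsf{par}$ share their unit, and the question becomes one of size. Our upper bound uses variables indexed by pairs of values, as Burghardt [3] does.

The closest quantitative work is that of Konev and Kutsia [8] on the description logic $\mathcal{EL}$, where finite complete sets exist. Their bounds include, as we recall them, a non-elementary lower bound, so we claim no priority for the idea that nested sets can produce towers. Their setting is based on concept subsumption and has no preserved constants. Our bounds concern instantiation modulo equations, determine the height of the tower, and separate sc-preserving lggs from ordinary ones.

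*Contributions and paper organization.* Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$, and let $E_I$ be $E$ with idempotence of $\mathsf{alt}$. Sec. 2 fixes notation.

In Sec. 3 we bound the number and the size of sc-preserving $E_I$-lggs by $\mathrm{tow}(m+4)$, for views with $m$ actions and loops in total.

In Sec. 4 we prove lower bounds of $\mathrm{tow}(m-3)-1$ on their number and $\mathrm{tow}(m-4)-1$ on the size of a unique one. The second example has an ordinary lgg of linear size, and none of its ordinary lggs is sc-preserving. Hence Property 2 of [11], which says that sc-preserving lggs are ordinary lggs, fails for the sc-preserving theory $E_I$. It remains true for $E$.

In Sec. 5 we use views with loops to prove a tower lower bound on complete sets for every extension of $E_I$ by valid laws, as defined in Sec. 2.

In Sec. 6 we show that, for general sc-preserving theories, even a polynomial-time algorithm for ordinary anti-unification need not yield any algorithm for the sc-preserving variant.

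## 2 Preliminaries

*Terms.* Until Sec. 6, the constants are $\varnothing$, the gates $\mathfrak a,\mathfrak b,\dots$ (the special constants) and the ordinary actions $u,v,w,\dots$. A *letter* is a variable or a constant other than $\varnothing$. We write $pq$, $p+q$, $p\parallel q$ and $p^*$ for $\mathsf{seq}(p,q)$, $\mathsf{alt}(p,q)$, $\mathsf{par}(p,q)$ and $\mathsf{loop}(p)$. A *view* is a ground term. Substitutions are written in postfix notation.

*Equational theories.* The theory $E$ of [11] makes the three binary operators associative, $\mathsf{alt}$ and $\mathsf{par}$ commutative, and $\varnothing$ a unit of $\mathsf{seq}$ and $\mathsf{par}$. Put $E_I=E\cup\{x+x\approx x\}$. Unless another theory is named, terms are taken modulo $E_I$ and $=$ means $=_{E_I}$.

Flattening, deleting units and deleting repeated summands gives the usual normal form, which is unique up to commutativity. A term is thus exactly one of the following: $\varnothing$, a letter, a loop, a sequence, a parallel composition, or a sum. We use these standard consequences.

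- Under $\mathsf{seq}$, terms form a free monoid. The generators occurring in a term are its *factors*. Under $\mathsf{par}$, terms form a free commutative monoid.
- A term is determined by its finite nonempty set of *summands*, none of which is a sum. We call $p$ a *sub-sum* of $q$ if every summand of $p$ is a summand of $q$, that is, if $p+q=q$. Substitutions preserve this relation.
- Equal terms have the same letters, and either both contain a loop or neither does. A term with no letter and no loop equals $\varnothing$.

The *weight* $|p|$ of a ground term counts the occurrences of letters and loops in its normal form. It is additive over $\mathsf{seq}$ and $\mathsf{par}$, and it vanishes only for $\varnothing$.

*Languages.* A term $p$ denotes a nonempty language $\mathcal L(p)$ over its letters, whose elements we call the *words of* $p$. Here $\varnothing$ denotes $\{\varepsilon\}$, and the four operators denote concatenation, union, shuffle and Kleene star. We write $p\sim q$ if $\mathcal L(p)=\mathcal L(q)$. This is a congruence. Structural induction gives two facts.

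- **(L1)** Every letter of $p$ occurs in some word of $p$.
- **(L2)** Replacing each occurrence of a variable $\xi$ in a word of $p$ by a word of $\xi\sigma$ gives a word of $p\sigma$. If $\sigma$ maps the variables of $p$ to letters or to $\varnothing$, then all words of $p\sigma$ arise in this way.

A *valid law* is an equation $p\approx q$, with no constant other than $\varnothing$, such that $p\sigma\sim q\sigma$ for all $\sigma$. If $F$ is a set of valid laws, then $p=_Fq$ implies $p\sigma\sim q\sigma$ for all $\sigma$.

Every equation of this form that is sound for the traces of interactions is valid. Indeed, letters can be read as distinct actions of a single lifeline, where weak sequencing is concatenation. The laws of $E_I$, distributivity, loop unrolling and $x^*x^*\approx x^*$ are all valid.

*Generalization.* We use the definitions of [11]. A theory $F$ is *sc-preserving* if $F$-equal terms contain the same special constants. By (L1), every set of valid laws is sc-preserving.

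We write $r\preceq_F r'$ if $r\theta=_Fr'$ for some $\theta$. The associated strict order and equivalence are $\prec_F$ and $\simeq_F$. An *$F$-generalization* of ground terms $s,t$ is a term $r$ with *witnesses* $\sigma_s,\sigma_t$ such that $r\sigma_s=_Fs$ and $r\sigma_t=_Ft$. It belongs to $CPG_F(s,t)$ if the witnesses can be chosen free of special constants.

An *ordinary lgg* is $\preceq_F$-maximal among all generalizations. An *sc-preserving lgg* is maximal in $CPG_F(s,t)$. We omit the subscript when $F=E_I$.

A set $C$ of $F$-generalizations is *complete* if every $r\in CPG_F(s,t)$ satisfies $r\preceq_F r'$ for some $r'\in C$. We do not require the members of $C$ to be sc-preserving. Lower bounds on complete sets therefore apply to both kinds of anti-unification.

## 3 Patterns and an upper bound

**Definition 1.** For each pair $(p,q)\neq(\varnothing,\varnothing)$ of ground terms modulo $E_I$, fix a variable $\langle p,q\rangle$. A *pattern* is a term all of whose variables have this form. Put
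$$\langle p,q\rangle\alpha=p,\qquad \langle p,q\rangle\beta=q,$$
where $\alpha$ and $\beta$ are always restricted to the variables at hand. The *type* of a pattern $g$ is $(g\alpha,g\beta)$. The weight of a type $(s,t)$ is $|s|+|t|$.

**Lemma 1.** *There are at most $\mathrm{tow}(m+4)$ patterns of any given type of weight at most $m$. Each is represented by a term of size at most $\mathrm{tow}(m+4)$.*

*Proof.* Let $N_m$ be the supremum of the number of patterns of a type of weight at most $m$. Let $Z_m$ be the supremum of their minimal sizes.

A pattern of type $(\varnothing,\varnothing)$ contains no loop and no constant letter. It contains no variable either, since both values of that variable would be $\varnothing$. So it equals $\varnothing$, and $N_0=Z_0=1$.

Let $m\ge1$, and fix a type $(p,q)$ of weight at most $m$. We first count its patterns that are not sums.

- At most one is a variable, and at most one is a constant.
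- At most $N_{m-1}$ are loops, because the type of the body is determined and has smaller weight.
- A sequence is $g_1g_2$ with $g_1,g_2\ne\varnothing$. The types of $g_1$ and $g_2$ have positive weights, hence weights at most $m-1$. There are at most $2^{|p|}2^{|q|}$ ways to split $p$ and $q$ between them. This gives at most $2^mN_{m-1}^2$ patterns.
- The same bound holds for parallel compositions.

The total is at most $2^{m+2}N_{m-1}^2$.

Now consider a type $(s,t)$ of weight at most $m$. Each summand of a pattern of this type has as its type a pair of sub-sums of $s$ and $t$. A ground term $p$ has at most $|p|+1$ summands, so there are at most $2^{m+2}$ such pairs. Hence there are at most $2^{2m+4}N_{m-1}^2$ possible summands, and
$$\log_2N_m\le 2^{2m+4}N_{m-1}^2 .$$

Put $a_m=2^{2m+8}N_m^2$. Then
$$\log_2a_m\le 2m+8+2^{2m+5}N_{m-1}^2\le a_{m-1}.$$
Since $a_0=256\le\mathrm{tow}(4)$, we get $N_m\le a_m\le \mathrm{tow}(m+4)$.

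Finally, a pattern has at most $a_{m-1}/4$ summands, each of size at most $2Z_{m-1}+1$. Hence $Z_m\le a_{m-1}Z_{m-1}$, and by induction $Z_m\le\mathrm{tow}(m+3)^2\le\mathrm{tow}(m+4)$. ∎

**Theorem 1 (Upper bound).** *Let $s,t$ be views with $|s|+|t|\le m$. Modulo $E_I$, every element of $CPG(s,t)$ has an instance that is an sc-preserving lgg. Up to $\simeq$, there are at most $\mathrm{tow}(m+4)$ such lggs, and each has a representative of size at most $\mathrm{tow}(m+4)$.*

*Proof.* Let $r\in CPG(s,t)$ have gate-free witnesses $\sigma_s,\sigma_t$. Replace each variable $\xi$ of $r$ by $\langle\xi\sigma_s,\xi\sigma_t\rangle$, or by $\varnothing$ if both values are $\varnothing$. The result is an instance of $r$, is a pattern of type $(s,t)$, and lies in $CPG(s,t)$.

These patterns therefore form a complete set, which is finite by Lem. 1. Its maximal elements are, up to $\simeq$, exactly the sc-preserving lggs. The bounds follow from Lem. 1. ∎

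*Remark 1.* Modulo $E$ alone, lggs have representatives of linear size. In a generalization, replace by $\varnothing$ the variables whose two values are $E$-equal to $\varnothing$, and delete units. Every remaining letter, $\mathsf{alt}$ or $\mathsf{loop}$ contributes one of these symbols to $s$ or to $t$, and $E$ preserves their number.

## 4 Lower bounds with idempotent choice

### 4.1 Rigid patterns

For a constant $c\ne\varnothing$, put $c^{\mathsf L}=\langle c,\varnothing\rangle$ and $c^{\mathsf R}=\langle\varnothing,c\rangle$. For a ground term $p$, let $p^{\mathsf L}$ and $p^{\mathsf R}$ be the results of renaming all its letters in these two ways. In Sec. 4 and 5 we abbreviate
$$x=u^{\mathsf L},\qquad y=v^{\mathsf R},\qquad z=w^{\mathsf L}.$$

**Definition 2.** The *merge* of two substitutions $\sigma_s,\sigma_t$ is the substitution $\kappa$ given by
$$\xi\kappa=(\xi\sigma_s)^{\mathsf L}\,(\xi\sigma_t)^{\mathsf R}$$
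on the variables $\xi$ whose two values are ground.

Up to renaming, this is the substitution with which [11] builds the global interaction. The merge of $\alpha$ and $\beta$ fixes $x$, $y$ and $z$.

In the rest of this subsection, $\equiv$ stands for either $=$ or $\sim$. Both relations are congruences, preserve the set of letters, and are stable under renaming of letters.

**Lemma 2.** *Let $\kappa$ be the merge of $\sigma_s,\sigma_t$, and let $p\sigma_s$ and $p\sigma_t$ be ground. If $p\sigma_t\equiv\varnothing$, then $p\kappa\equiv(p\sigma_s)^{\mathsf L}$. If $p\sigma_s\equiv\varnothing$, then $p\kappa\equiv(p\sigma_t)^{\mathsf R}$.*

*Proof.* Suppose $p\sigma_t\equiv\varnothing$. Then $p\sigma_t$ has no letter, and when $\equiv$ is $=$ it also has no loop. So $p$ has no constant letter, and $\xi\sigma_t\equiv\varnothing$ for every variable $\xi$ of $p$. Hence $\xi\kappa\equiv(\xi\sigma_s)^{\mathsf L}$ for these variables, and the first claim follows by congruence. The second is symmetric. ∎

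**Definition 3.** Let $g$ be a pattern of type $(s,t)$ whose variables all have the form $c^{\mathsf L}$ or $c^{\mathsf R}$. It is *$\equiv$-rigid* if, for every substitution $\sigma$ and every variable $\xi$ of $g$,
$$g\sigma\equiv s\ \Rightarrow\ \xi\sigma\equiv\xi\alpha,\qquad\qquad g\sigma\equiv t\ \Rightarrow\ \xi\sigma\equiv\xi\beta .$$

A rigid pattern can be recovered from any instance that still generalizes the views.

**Lemma 3.** *Let $g$ be $\equiv$-rigid of type $(s,t)$. Suppose $g\theta\sigma_s\equiv s$ and $g\theta\sigma_t\equiv t$, and let $\kappa$ be the merge of $\sigma_s,\sigma_t$. Then $\xi\theta\kappa\equiv\xi$ for every variable $\xi$ of $g$. In particular, $g\theta\kappa\equiv g$.*

*Proof.* If $\xi=c^{\mathsf L}$, rigidity gives $\xi\theta\sigma_s\equiv c$ and $\xi\theta\sigma_t\equiv\varnothing$. Lem. 2, applied to $\xi\theta$, gives $\xi\theta\kappa\equiv c^{\mathsf L}$. The case $\xi=c^{\mathsf R}$ is symmetric. ∎

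### 4.2 The number of least general generalizations

Our first views are plain sequences:
$$s_n=u\,\mathfrak a\,u^n,\qquad t_0=\mathfrak a\,v .$$
Put $P_0=\{y\}$, and let $P_{n+1}$ consist of the sums of all nonempty subsets of
$$\{x\,p\mid p\in P_n\}\ \cup\ \{y\,x^{n+1}\}.$$
For $p\in P_n$, put $g_p=x\,\mathfrak a\,p$.

*Example 1.* We have $P_1=\{xy,\ yx,\ xy+yx\}$. The set $P_2$ has $15$ elements, among them $xxy+xyx$ and $x(xy+yx)$.

**Lemma 4.** *The set $P_n$ has $\mathrm{tow}(n+1)-1$ elements. The patterns $g_p$, for $p\in P_n$, are pairwise distinct, have type $(s_n,t_0)$, and are $=$-rigid.*

*Proof.* The terms $xp$ and $yx^{n+1}$ are sequences, and they are pairwise distinct by cancellation in a free monoid. Distinct subsets of them therefore have distinct sums. So $|P_{n+1}|+1=2^{|P_n|+1}$, which gives the count. The $g_p$ are distinct by cancellation.

Induction on $n$ gives three facts about $p\in P_n$:

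1. $p\alpha=u^n$;
2. if $x\sigma=\varnothing$, then $p\sigma=y\sigma$;
3. every word of $p$ has the form $x^iyx^{n-i}$.

Facts 1 and 2 show that $g_p$ has type $(s_n,t_0)$.

Suppose $g_p\sigma=s_n$. The factor $\mathfrak a$ occurs once in $s_n$, so $x\sigma=u$ and $p\sigma=u^n$. By fact 3 and (L2), a word of $y\sigma$ of length $\ell$ yields a word of $u^n$ of length $n+\ell$. Hence $y\sigma$ has no letter, by (L1). It has no loop because $s_n$ has none. So $y\sigma=\varnothing$.

Suppose $g_p\sigma=t_0$. Then $x\sigma=\varnothing$ and $p\sigma=v$, so $y\sigma=v$ by fact 2. ∎

**Theorem 2 (Number of lggs).** *Modulo $E_I$, the views $s_n$ and $t_0$, of total weight $n+4$, have at least $\mathrm{tow}(n+1)-1$ pairwise inequivalent sc-preserving lggs that are also ordinary lggs.*

*Proof.* Each $g_p$ lies in $CPG(s_n,t_0)$, with witnesses $\alpha,\beta$.

Suppose $g_p\theta=r$, where $r$ is any generalization of the views, and let $\kappa$ be the merge of its witnesses. Lem. 3 gives $r\kappa=g_p$, so $r\preceq g_p$. Thus $g_p$ is maximal among all generalizations.

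If $g_p\preceq g_{p'}$, apply the same argument to $r=g_{p'}$ with witnesses $\alpha,\beta$. Their merge fixes $x$ and $y$, so $g_{p'}=g_p$. ∎

### 4.3 A unique least general generalization of non-elementary size

Some of the lggs in Th. 2 are small, so an algorithm that returns only one could avoid the blow-up. We exclude this by giving each view one more branch:
$$s'_n=w+s_n,\qquad t'_0=\varnothing+t_0 .$$

**Theorem 3 (Size of the lgg).** *Modulo $E_I$, the views $s'_n$ and $t'_0$, of total weight $n+5$, have the following properties.*

1. *They have exactly one sc-preserving lgg, up to $\simeq$.*
2. *Every term that is an sc-preserving lgg has at least $\mathrm{tow}(n+1)-1$ distinct subterms.*
3. *They have an ordinary lgg of size $O(n)$.*
4. *No ordinary lgg is sc-preserving.*

*Proof.* A term that has a letter among its factors is neither a sum nor $\varnothing$. Every instance of $g_p$ has the factor $\mathfrak a$. Therefore:

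$(\ast)$ If $g_p\sigma$ is a sub-sum of $s'_n$, then $g_p\sigma=s_n$. If it is a sub-sum of $t'_0$, then $g_p\sigma=t_0$.

Let $H$ be the set of patterns of type $(s_n,t_0)$ that are not sums and whose letters are among $\mathfrak a,x,y$. It is finite by Lem. 1, and it contains $g_p$ for every $p\in P_n$. Put
$$r_n=z+\sum_{h\in H}h .$$
Then $r_n\in CPG(s'_n,t'_0)$, with witnesses $\alpha,\beta$.

**(1)** We show that every $r\in CPG(s'_n,t'_0)$ satisfies $r\preceq r_n$. Let $\kappa$ be the merge of gate-free witnesses of $r$, and put $k=r\kappa$.

The views are loop-free and share no letter except $\mathfrak a$. So $k$ is a loop-free pattern with letters among $\mathfrak a,x,y,z$. For loop-free ground $q$ we have $q^{\mathsf R}\alpha=q^{\mathsf L}\beta=\varnothing$. Hence $k$ has type $(s'_n,t'_0)$.

Consider a word of $k$ that contains $z$. By (L2), its image under $\alpha$ is a word of $s'_n$ containing $w$, so this image is $w$. The word thus has one $z$, no $x$ and no $\mathfrak a$. Its image under $\beta$ is a word of $t'_0$ without $\mathfrak a$, so this image is empty. The word therefore has no $y$, and it equals $z$.

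Let $h$ be a summand of $k$ that contains $z$. If $h$ were a sequence or a parallel composition, it would split into two loop-free parts different from $\varnothing$. Both parts would contain a letter. By (L1), $h$ would then have a word of length at least two containing $z$, which is impossible. Hence $h=z$. Such a summand exists, because $w$ occurs in $k\alpha$.

Let $h$ be any other summand of $k$. Then $h\alpha$ is a sub-sum of $s'_n$ without $w$, so $h\alpha=s_n$. By (L2), every word of $h$ contains $\mathfrak a$, and then so does every word of $h\beta$. Since $h\beta$ is a sub-sum of $t'_0$, it equals $t_0$. Thus $h\in H$.

It follows that $k\{z\mapsto r_n\}=r_n$, so $r\preceq r_n$.

**(2)** Let $r$ be an sc-preserving lgg, with witnesses $\sigma_s,\sigma_t$ and merge $\kappa$. By (1) and maximality, $r_n\theta=r$ for some $\theta$.

For $p\in P_n$, the term $g_p\theta$ is a sub-sum of $r$ and is not a sum. So it is a summand of $r$. By $(\ast)$, we have $g_p\theta\sigma_s=s_n$ and $g_p\theta\sigma_t=t_0$. Lem. 3 gives $g_p\theta\kappa=g_p$. The summands $g_p\theta$ are therefore pairwise distinct, and there are $\mathrm{tow}(n+1)-1$ of them.

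Each summand of a term is equal to one of its syntactic subterms. This follows by induction on the term: if its head is $\mathsf{seq}$ or $\mathsf{par}$ and it equals a sum, then one of its arguments equals $\varnothing$. So every term representing $r$ has at least $\mathrm{tow}(n+1)-1$ distinct subterms.

**(3)** Note that $s_n^{\mathsf L}=x\,\mathfrak a^{\mathsf L}x^n$ and $t_0^{\mathsf R}=\mathfrak a^{\mathsf R}y$. The pattern
$$e=x\,\mathfrak a\,y\,x^n\ +\ s_n^{\mathsf L}\ +\ t_0^{\mathsf R}\,s_n^{\mathsf L}\ +\ (z+s_n^{\mathsf L})\,t_0^{\mathsf R}$$
has type $(s'_n,t'_0)$ and size $O(n)$.

Suppose that $e\theta=r$ is a generalization, with arbitrary witnesses $\sigma_s,\sigma_t$ and merge $\kappa$. Put $\sigma=\theta\sigma_s$ and $\tau=\theta\sigma_t$. Each summand of $e$ is mapped by $\sigma$ to a sub-sum of $s'_n$, and by $\tau$ to a sub-sum of $t'_0$. We examine the four summands in order.

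- The first is $g_p$ for $p=yx^n$. By $(\ast)$ and rigidity, $x\sigma=u$, $y\sigma=\varnothing$, $x\tau=\varnothing$ and $y\tau=v$.
- Under $\sigma$, the second becomes $u(\mathfrak a^{\mathsf L}\sigma)u^n$. This has the factor $u$, so it equals $s_n$. Hence $\mathfrak a^{\mathsf L}\sigma=\mathfrak a$.
- Under $\sigma$, the third becomes $(\mathfrak a^{\mathsf R}\sigma)s_n$, which must equal $s_n$. Hence $\mathfrak a^{\mathsf R}\sigma=\varnothing$. Under $\tau$, it becomes $(\mathfrak a^{\mathsf R}\tau)\,v\,(\mathfrak a^{\mathsf L}\tau)$, which must equal $\mathfrak av$. Hence $\mathfrak a^{\mathsf R}\tau=\mathfrak a$ and $\mathfrak a^{\mathsf L}\tau=\varnothing$.
- Under $\tau$, the fourth becomes $((z+s_n^{\mathsf L})\tau)\,t_0$. Hence $(z+s_n^{\mathsf L})\tau=\varnothing$. The values already found also give $(z+s_n^{\mathsf L})\sigma=e\sigma=s'_n$.

By Lem. 2, $q\theta\kappa=q$ for each $q$ among $x$, $y$, $\mathfrak a^{\mathsf L}$, $\mathfrak a^{\mathsf R}$ and $z+s_n^{\mathsf L}$. Since $e$ is built from these terms and $\mathfrak a$, we get $r\kappa=e$. So $e$ is an ordinary lgg.

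**(4)** The pattern $r'=r_n+t_0^{\mathsf R}s_n^{\mathsf L}$ has type $(s'_n,t'_0)$. It is the instance of $r_n$ under $z\mapsto z+t_0^{\mathsf R}s_n^{\mathsf L}$.

Suppose conversely that $r'\theta=r_n$. Apply $(\ast)$ and Lem. 3 to any summand $g_p$ of $r'$, using the witnesses $\alpha,\beta$ of $r_n$. Their merge fixes the variables of $r_n$, so $x\theta=x$ and $y\theta=y$.

The sub-sum $(t_0^{\mathsf R}s_n^{\mathsf L})\theta$ now gives a word of $r_n$ in which at least $n+1$ occurrences of $x$ come after an occurrence of $y$. But a word of $r_n$ that contains $y$ has images $u\mathfrak au^n$ and $\mathfrak av$ under $\alpha$ and $\beta$. Its only $y$ comes after its only $\mathfrak a$, and just $n$ occurrences of $x$ come after that $\mathfrak a$. This is a contradiction.

Hence $r_n\prec r'$. By (1), every element of $CPG(s'_n,t'_0)$ is strictly more general than $r'$, so none is an ordinary lgg. ∎

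Thus no algorithm can output an sc-preserving $E_I$-lgg in elementary time, even as a graph with shared subterms. By Th. 1, the heights in Th. 2 and Th. 3 are optimal up to an additive constant.

*Remark 2.* Items 1 and 4 refute Property 2 of [11] for the theory $E_I$, already at $n=0$. The proof given there treats the witnesses of a generalization as unique. In $r_n$, however, the variable $z$ can take either of the values $w$ and $w+s_n$ on the left.

The property does hold for theories that preserve the *number* of occurrences of each gate, such as $E$. In such a theory an sc-preserving generalization contains as many gate occurrences as each view, and its instances contain at least as many. If an instance is still a generalization, its witnesses can therefore introduce no gate.

## 5 Extension to arbitrary valid laws

Further equations may identify some of the patterns above. For instance, distributivity identifies the two elements of $P_2$ shown in Ex. 1. With loops, we can build patterns that no valid laws identify.

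Take distinct gates $\mathfrak a,\mathfrak b,\mathfrak c_1,\mathfrak c_2,\dots$, and put
$$S_0=u^7,\qquad T_0=v,\qquad S_j=(\mathfrak c_jS_{j-1})^*,\qquad T_j=(\mathfrak c_jT_{j-1})^* .$$

**Lemma 5.** *For every $j$ there is a set $B_j$ of patterns of type $(S_j,T_j)$, with letters among $x,y,\mathfrak c_1,\dots,\mathfrak c_j$, such that:*

1. *$|B_j|$ is even and at least $4\,\mathrm{tow}(j+1)$;*
2. *each $p\in B_j$ has a word $\omega_p$ that is a word of no other member of $B_j$.*

*Proof.* Take $B_0=\{x^iyx^{7-i}\mid 0\le i\le7\}$.

Given $B_{j-1}$, split it into pairs. For each set $D$ that contains exactly one member of each pair, put
$$p_D=\Big(\sum_{p\in D}\mathfrak c_j\,p\Big)^{*}.$$
By idempotence, $p_D$ has type $(S_j,T_j)$.

Let $\omega_{p_D}$ be the concatenation, in any order, of the words $\mathfrak c_j\omega_p$ for $p\in D$. It is a word of $p_D$. Suppose it is also a word of $p_{D'}$. The gate $\mathfrak c_j$ does not occur in $B_{j-1}$. Cutting at its occurrences therefore shows that each $\omega_p$, for $p\in D$, is a word of some member of $D'$. So $D\subseteq D'$, and $D=D'$ because the two sets have the same size.

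Let $B_j$ consist of all the $p_D$. Its cardinality $2^{|B_{j-1}|/2}$ is even. It is at least $2^{2\,\mathrm{tow}(j)}\ge4\,\mathrm{tow}(j+1)$, since $\mathrm{tow}(j)\ge2$. ∎

**Theorem 4 (All valid extensions).** *Let $s=u\,\mathfrak a\,\mathfrak b\,S_n$ and $t=\mathfrak a\,v\,\mathfrak b\,T_n$. These views have size $O(n)$, and each gate occurs once in each. For every set $F\supseteq E_I$ of valid laws, finite or not, every complete set of $F$-generalizations of $s$ and $t$ has at least $4\,\mathrm{tow}(n+1)$ elements.*

*Proof.* For $p\in B_n$, put $h_p=x\,\mathfrak a\,y\,\mathfrak b\,p$. This pattern has type $(s,t)$ and belongs to $CPG_F(s,t)$. By Lem. 5, the languages $\mathcal L(h_p)$ are pairwise distinct.

We check that $h_p$ is $\sim$-rigid. Suppose $h_p\sigma\sim s$, and take any words $\omega_1,\omega_2,\omega_3$ of $x\sigma,y\sigma,p\sigma$. Then $\omega_1\mathfrak a\,\omega_2\mathfrak b\,\omega_3$ is a word of $s$. Every word of $s$ starts with $u\mathfrak a\mathfrak b$ and contains no further $\mathfrak a$ or $\mathfrak b$. So $\omega_1=u$ and $\omega_2=\varepsilon$. Thus $x\sigma\sim u$ and $y\sigma\sim\varnothing$. The argument for $t$ is the same, with the prefix $\mathfrak av\mathfrak b$.

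Let $r$ be an $F$-generalization of $s$ and $t$. Fix witnesses $\sigma_s,\sigma_t$, and let $\kappa$ be their merge. If $h_p\theta=_Fr$, then validity gives
$$h_p\theta\sigma_s\sim s,\qquad h_p\theta\sigma_t\sim t,\qquad h_p\theta\kappa\sim r\kappa .$$
By Lem. 3, $r\kappa\sim h_p$. The term $r\kappa$ does not depend on $p$, so $h_p\preceq_Fr$ holds for at most one $p\in B_n$. A complete set therefore has at least $|B_n|$ elements. ∎

In particular, Th. 4 applies when both laws proposed in [11] are added to $E$.

## 6 General constant-preserving theories

In [11, Sec. 5], rules for sc-preserving generalization are obtained from rules for ordinary generalization by restricting the rule $\mathsf{Solve}$. We show that no such transfer can give a terminating, sound and complete algorithm for every sc-preserving theory.

**Theorem 5 (No general transfer).** *There is a finite sc-preserving theory $U$, over a finite signature with one special constant that occurs in the equations, with the following properties.*

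1. *Equality of ground terms is decidable in polynomial time. Any two ground terms have a $U$-generalization that is an instance of all the others, and it is computable in polynomial time.*
2. *It is undecidable, for ground $s,t$, whether $CPG_U(s,t)\ne\emptyset$.*

The ground algebra of $U$ will be a Płonka sum [12] of two free modules. Ordinary generalization will be unitary for the same linear reason as in Baader's commutative theories [2]. Preserving the gate will amount to membership in a left ideal, which we make undecidable by an encoding in the spirit of Mihailova [10].

By the theorem of Markov [9] and Post [14], there is a finitely presented monoid $M=\langle\Sigma\mid p_i=q_i\rangle$ in which equality of words is undecidable. Let $\Lambda$ be the $\mathbb F_2$-algebra generated by $\lambda_a,\rho_a$, for $a\in\Sigma$, subject only to $\lambda_a\rho_b=\rho_b\lambda_a$. Its *monomials*, each a word in the $\lambda_a$ followed by a word in the $\rho_a$, form a basis.

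For $\omega=a_1\cdots a_n$, write $\lambda_\omega=\lambda_{a_1}\cdots\lambda_{a_n}$. List the elements $\lambda_a+\rho_a$ and $\lambda_{p_i}+\lambda_{q_i}$ as $j_1,\dots,j_d$, and put $J=\sum_i\Lambda j_i$.

**Lemma 6.** *We have $\lambda_\omega+\lambda_{\omega'}\in J$ if and only if $\omega=\omega'$ in $M$.*

*Proof.* Let $\lambda_a$ and $\rho_a$ act on $\mathbb F_2[M]$ by left and right multiplication by $a$. Every $j_i$ annihilates $1$, so $J$ does too. If $\lambda_\omega+\lambda_{\omega'}\in J$, it follows that $\omega+\omega'=0$ in $\mathbb F_2[M]$.

For the converse, work modulo the left ideal $J$. We have $\lambda_\omega\lambda_a\equiv\lambda_\omega\rho_a=\rho_a\lambda_\omega$. By induction, every $\lambda_\nu$ is congruent to a monomial $\rho^\nu$ in the $\rho_a$ alone. For all words $\mu,\nu$,
$$\lambda_{\mu p_i\nu}\equiv\lambda_\mu\lambda_{p_i}\rho^\nu=\lambda_\mu\rho^\nu\lambda_{p_i}\equiv\lambda_\mu\rho^\nu\lambda_{q_i}\equiv\lambda_{\mu q_i\nu}.$$
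So words that are equal in $M$ give congruent elements. ∎

**Definition 4.** The signature has a binary symbol $\oplus$, unary symbols $\lambda_a,\rho_a$, ordinary constants $0,c_1,\dots,c_d$, and a special constant $\mathfrak a$. For $f\in\Lambda$ and a term $p$, put
$$f\cdot p=p\oplus p\oplus\bigoplus_{\mu\text{ a monomial of }f}\mu(p).$$
The theory $U$ states that $\oplus$ is associative and commutative with unit $0$. It also contains the following equations, where $h$ ranges over the unary symbols:
$$x\oplus x\oplus x\approx x,\qquad h(x\oplus y)\approx h(x)\oplus h(y),\qquad h(x\oplus x)\approx x\oplus x,$$
$$\lambda_a(\rho_b(x))\approx\rho_b(\lambda_a(x)),\qquad c_i\oplus c_i\approx0,\qquad c_i\oplus\mathfrak a\oplus\mathfrak a\approx j_i\cdot\mathfrak a .$$

The two sides of each equation have the same variables, and $\mathfrak a$ occurs on both sides or on neither. So $U$ is sc-preserving, and witnesses for ground terms are ground.

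*Proof of Th. 5.* The equations give, modulo $U$,
$$1\cdot p=p,\qquad f\cdot0=0,\qquad f\cdot(p\oplus q)=f\cdot p\oplus f\cdot q,$$
$$(f+f')\cdot p=f\cdot p\oplus f'\cdot p,\qquad f\cdot(f'\cdot p)=(ff')\cdot p,\qquad h(p)=h\cdot p .$$
Hence a term with variables $\eta_1,\dots,\eta_\ell$ can be written as
$$r=b\oplus f_1\cdot\eta_1\oplus\dots\oplus f_\ell\cdot\eta_\ell,\qquad b\text{ ground}.\tag{†}$$

**Ground terms.** A ground term without $\mathfrak a$ equals some $\bigoplus_if_i\cdot c_i$. A ground term with $\mathfrak a$ equals some $f\cdot\mathfrak a$, because $f\cdot c_i\oplus\mathfrak a\oplus\mathfrak a=(fj_i)\cdot\mathfrak a$.

To see that these forms are distinct, we build a model on the disjoint union $A=\Lambda^d\sqcup\Lambda$. Let $\varphi:A\to\Lambda$ be the identity on $\Lambda$, and put $\varphi(f_1,\dots,f_d)=\sum_if_ij_i$. Interpret $p\oplus q$ as $p+q$ when both arguments lie in $\Lambda^d$, and as $\varphi(p)+\varphi(q)$ otherwise. Unary symbols act by left multiplication. The constant $0$ is the zero vector, $c_i$ is the $i$-th unit vector, and $\mathfrak a$ is $1\in\Lambda$.

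All equations of $U$ hold in $A$, because $\varphi$ is $\Lambda$-linear on both parts. We may therefore identify ground terms with elements of $A$. Values are computable in polynomial time, since each leaf of a term contributes at most two monomials.

**Ordinary generalization.** If $s=t$, take $s$ itself. Otherwise, let $r$ as in (†) be any generalization, with witnesses $\eta_k\mapsto s_k$ and $\eta_k\mapsto t_k$. Since $s\ne t$, we have $\ell\ge1$.

First suppose $s,t\in\Lambda^d$. Write $p[i]$ for the $i$-th coordinate of a vector, and put
$$g=s\oplus\bigoplus_{i=1}^d(s+t)[i]\cdot\xi_i .$$
This is a generalization, with witnesses $\xi_i\mapsto0$ and $\xi_i\mapsto c_i$. All of $b,s_k,t_k$ lie in $\Lambda^d$, and $s+t=\sum_kf_k(s_k+t_k)$. So the substitution
$$\eta_k\mapsto s_k\oplus\bigoplus_{i=1}^d(s_k+t_k)[i]\cdot\xi_i$$
maps $r$ to $g$.

Otherwise we may assume, by symmetry, that $t$ contains $\mathfrak a$. Put
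$$g=s\oplus(\varphi(s)+\varphi(t))\cdot\xi .$$
This is a generalization, with witnesses $\xi\mapsto0$ and $\xi\mapsto\mathfrak a$. Applying $\varphi$ to the two instances of $r$ gives
$$\varphi(s)+\varphi(t)=\sum_kf_k\big(\varphi(s_k)+\varphi(t_k)\big).\tag{‡}$$
So the substitution $\eta_k\mapsto s_k\oplus(\varphi(s_k)+\varphi(t_k))\cdot\xi$ maps $r$ to $g$.

In both cases $g$ does not depend on $r$ and is computable in polynomial time. This proves (1).

**Sc-preserving generalization.** Take $s=\lambda_\omega\cdot\mathfrak a$ and $t=\lambda_{\omega'}\cdot\mathfrak a$. If $r\in CPG_U(s,t)$, its witnesses can be chosen with all $s_k,t_k\in\Lambda^d$. Then (‡) gives $\lambda_\omega+\lambda_{\omega'}\in J$.

Conversely, suppose $\lambda_\omega+\lambda_{\omega'}=\sum_if_ij_i$. Then $s\oplus\bigoplus_if_i\cdot\xi_i$ lies in $CPG_U(s,t)$, with witnesses $\xi_i\mapsto0$ and $\xi_i\mapsto c_i$.

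By Lem. 6, $CPG_U(s,t)\neq\emptyset$ exactly when $\omega=\omega'$ in $M$. This proves (2). ∎

## 7 Conclusion

With idempotent choice, composable views still have gate-preserving lggs. Their worst-case size, however, rises from linear to a tower of height $m\pm O(1)$, where $m$ is the total weight of the views. This is the price of least generality: the views of Th. 3 also have the small sc-preserving generalization $z+x\,\mathfrak a\,y\,x^n$. A composition tool that supports idempotence must either give up least generality or represent its result implicitly.

Two questions remain open. For valid extensions of $E_I$ we have bounded only complete sets, and we do not know which of them also force every single lgg to be large. We also do not know whether Th. 5 holds for a theory whose equations mention no gate.
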